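# BIC MODEL AVERAGING HAS NO WINNER'S CURSE IN HIGH DIMENSIONAL GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* A least squares model that wins a search among many candidates gives forecasts that are too extreme. We ask how much of this winner's curse survives when the candidates are averaged with Bayesian information criterion (BIC) weights, as in the univariate model averaging (UMA) estimator of Lan et al. (2018). For Gaussian data, essentially none survives in expectation. On pure noise, the BIC average of $p$ regressions on independent predictors has exactly the risk of one regression chosen in advance, for every $p$. For arbitrary signals and correlations, a BIC average of $e^{o(n)}$ models of size at most $d=o(n)$ has out-of-sample calibration defect at most $\{4+o(1)\}d/n$, with no logarithmic factor. Raising the weights to any fixed power above one restores a defect of order $(\log p/n)^{1/2}$. The worst-case defect of UMA vanishes if and only if $\log p=o(n^2)$.

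*Key words and phrases:* Calibration, Gaussian integration by parts, selection bias, univariate model averaging, winner's curse.

## 1. Introduction

When a regression model is selected and fitted on the same data, its forecasts tend to be too extreme. Regressing future responses on these forecasts gives a slope below one, and shrinking the fit is a standard remedy; see Copas (1983) and van Houwelingen and le Cessie (1990). Related costs of model search are studied by Ye (1998) and Tibshirani and Rosset (2019). The cost grows with the number of candidates. On pure noise, the best of $p$ independent predictors has risk about $2\log p/n$, against about $1/n$ for a predictor fixed in advance.

Model averaging is often recommended as a protection (Hoeting et al. (1999)), with good empirical support (Piironen and Vehtari (2017)). Two kinds of theory are available. First, a posterior mean is free of selection bias on average over its prior, so the prior has to be correct or well estimated (Dawid (1994); Efron (2011)). Second, exponentially weighted averages satisfy oracle inequalities; see Leung and Barron (2006), Giraud (2008), and Dalalyan and Salmon (2012) for fixed designs, and Høgsgaard, Rebeschini and Wegel (2026) for random designs. The general inequalities need sufficiently flat weights, with at most half the likelihood exponent in the case of Leung and Barron. They also contain a complexity term, of order $\log p/n$ for $p$ equally weighted candidates.

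Lan et al. (2018) introduced sequential model averaging (SMA). Each step applies univariate model averaging (UMA), which averages the null model and the $p$ one-predictor fits with BIC weights. Their Theorem 1 shows that UMA puts almost all its weight on one predictor when that predictor is clearly the best. Their Theorem 4 attributes resistance to overfitting to the weight of the null model. One might conclude that UMA is a smoothed form of penalized selection, and inherits its bias. This leads to our question: *how much of the winner's curse does the averaging itself remove?*

We show that, in expectation, it removes the whole cost of the search. This holds at every value of the true parameter, with or without the null model, and even if every candidate is misspecified. It extends from UMA to BIC averages over general families of models, and it fails if the weights are made any sharper.

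The closest earlier result that we know is the unbiased risk formula of Leung and Barron (2006). For a fixed design and a known variance, it can be rearranged into an in-sample version of our conclusion; see Remark 1. The estimators used in practice estimate a variance within each model and forecast at new covariates. The search then also acts on the sample covariance matrices of the predictors, and produces an additional term that can be much larger than our bound. Our main step shows that this term is an expected square, of the favorable sign, up to a small remainder.

Section 2 defines the winner's curse and presents four theorems. Section 3 discusses their limits. All proofs are in the supplementary materials that follow it.

## 2. Calibration of BIC Model Averaging

We begin with an exact formula for pure noise, and then treat arbitrary signals and designs. The last two subsections show that the BIC exponent is critical and determine how large $p$ can be.

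### 2.1. Model averaging and the winner's curse

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y^*,X^*)\in\mathbb R\times\mathbb R^p$, where $(Y^*,X^*)$ is a future observation. Write $\mathbb Y$ for the response vector and $\mathbb X_j$ for the $j$-th column of the design matrix $\mathbb X$. We use one distributional condition.

(C1) The vector $(Y^*,X^*)$ is normal, with mean zero, unit variances, and a nonsingular covariance matrix.

Let $\Sigma=(\sigma_{jk})=\mathrm{cov}(X^*)$, $\rho_j=\mathrm{cov}(X_j^*,Y^*)$, and $E(Y^*\mid X^*)=X^{*\top}\beta_0$. We assume neither sparsity of $\beta_0$ nor bounds on the eigenvalues of $\Sigma$.

Fix a family $\mathcal F$ of $N$ models $M\subset\{1,\dots,p\}$, whose largest size is $d$, with $1\le d<n$. Let $\hat\beta_M\in\mathbb R^p$ be the least squares estimator in $M$, and let $R_M=\|\mathbb Y-\mathbb X\hat\beta_M\|^2$. For positive constants $\pi_M$, define

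$$
\hat\beta=\sum_{M\in\mathcal F}w_M\hat\beta_M,\qquad w_M=\frac{\pi_MR_M^{-n/2}}{Z},\qquad Z=\sum_{M\in\mathcal F}\pi_MR_M^{-n/2}. \tag{2.1}
$$

These are the weights $w_M\propto\exp(-\mathrm{BIC}_M/2)$ for the criterion of Schwarz (1978) when $\pi_M=n^{-|M|/2}$, and for that of Chen and Chen (2008) when $\pi_M=(\sqrt np)^{-|M|}$. The UMA estimator $\hat\beta_U$ uses the second choice and $\mathcal F=\{M:|M|\le1\}$. For such families we write $w_0,w_1,\dots,w_p$ for the weights.

Given the forecast $\hat Y^*=X^{*\top}\hat\beta$, we measure the winner's curse by the *calibration defect*

$$
\Delta(\hat\beta)=E\{\hat Y^*(\hat Y^*-Y^*)\}=E\{\hat\beta^\top\Sigma(\hat\beta-\beta_0)\}.
$$

The slope of $Y^*$ on $\hat Y^*$ is $1-\Delta/E(\hat Y^{*2})$, so a positive defect means that forecasts are too extreme. When $\beta_0=0$, the defect is the excess prediction risk.

The benchmark is a model $M$ chosen in advance. If $\rho_M^2$ is its population $R^2$, then

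$$
\Delta(\hat\beta_M)=(1-\rho_M^2)\frac{|M|}{n-|M|-1}. \tag{2.2}
$$

### 2.2. Univariate model averaging on pure noise

**Theorem 1.** *Assume* (C1), $n\ge3$, $\Sigma=I_p$, *and* $\beta_0=0$. *Let* $\mathcal F$ *consist of the* $p$ *one-predictor models, with or without the null model. For every* $p$ *and all positive* $\pi_M$,

$$
E\|\hat\beta\|^2=\frac{E(1-w_0)}{n-2},
$$

*where* $w_0=0$ *if the null model is absent.*

Without the null model, the risk is exactly $1/(n-2)$, which is the value of (2.2) for one predictor. Thus examining $p$ predictors costs nothing, even when $n$ is fixed and $p$ is so large that some predictors fit $\mathbb Y$ almost perfectly.

The reason is that the weight $(1-u^2)^{-n/2}$ given to a sample correlation $u$ almost cancels its null density, which is proportional to $(1-u^2)^{(n-3)/2}$. In the language of the random energy model (Derrida (1981)), the BIC weights lie within $O(1/n)$ of the freezing point.

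### 2.3. Arbitrary signals and designs

Let $\bar d=\sum_Mw_M|M|$ be the average model size, and put

$$
\rho_*^2=\max_{M\in\mathcal F}\rho_M^2,\qquad \kappa=\Big(\frac{d+\log N+\log n}{n}\Big)^{1/2}.
$$

Throughout, $C$ denotes an absolute constant whose value may change.

**Theorem 2.** *There is an absolute constant* $c_0>0$ *such that, if* (C1) *holds and* $\kappa\le c_0$, *then every estimator* (2.1) *satisfies*

$$
\Delta(\hat\beta)\le(1+3\rho_*^2+C\kappa)\frac{E(\bar d)}{n}+\frac{C}{n^4}. \tag{2.3}
$$

The number of candidates appears explicitly only in the vanishing correction $C\kappa$. For UMA with $\log p=o(n)$, the defect is at most $\{1+3\max_j\rho_j^2+o(1)\}/n$. The theorem also covers the average over all subsets of size at most $d$ when $d\log p=o(n)$. By (2.2), the leading constant is sharp as $\rho_*\to0$.

Let $\mathrm{OR}(\hat\beta)=1-E(Y^*-\hat Y^*)^2$ be the expected out-of-sample $R^2$. Expanding the square gives

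$$
\mathrm{OR}(\hat\beta)-\mathrm{OR}(t\hat\beta)=(1-t)^2E(\hat Y^{*2})-2(1-t)\Delta(\hat\beta),
$$

which proves the following.

**Corollary 1.** *Under the conditions of Theorem 2, let* $\epsilon_n$ *be the right side of* (2.3). *Then*

$$
\mathrm{OR}(\hat\beta)\ge\max_{0\le t\le1}\mathrm{OR}(t\hat\beta)-2\epsilon_n
\qquad\text{and}\qquad
\mathrm{OR}(\hat\beta)\ge E(\hat Y^{*2})-2\epsilon_n .
$$

Hence no fixed shrinkage factor improves a BIC average by more than $O(d/n)$, even if the factor is chosen with knowledge of the truth. Moreover, up to $O(d/n)$, the forecasts explain at least as much variance as they display.

**Remark 1.** Suppose instead that the design is fixed, $\mathbb Y\sim N(\mu,\sigma^2I_n)$ with $\sigma$ known, and $w_M\propto\pi_M\exp\{-R_M/(2\sigma^2)\}$, as in Hartigan (2002). With $\hat\mu=\mathbb X\hat\beta$, the unbiased risk estimate of Leung and Barron (2006) simplifies to $\|\mathbb Y\|^2-\|\hat\mu\|^2+\sigma^2(2\bar d-n)$. This is equivalent to $E\{\hat\mu^\top(\hat\mu-\mu)\}=\sigma^2E(\bar d)$.

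For (2.1), the corresponding calculation leaves the extra term

$$
\sum_Mw_M\hat\beta_M^\top(\Sigma-\mathbb X^\top\mathbb X/n)\hat\beta_M .
$$

Direct concentration bounds control it only at order $\kappa$. Lemma 2 below shows that its expectation is bounded above at order $d/n$. The reason is that $Z$ is nearly harmonic in the data, so that $1/Z$ is nearly subharmonic. Superharmonic marginal densities were used by Stein (1981) and George (1986) to prove minimaxity. Our repeated integration by parts is in the spirit of Ghirlanda and Guerra (1998).

**Remark 2.** Suppose that each SMA step uses a fresh sample of size $n$. Let $\hat\beta^{(k)}$ be the $k$-th increment, and let $\mathrm{PE}_k$ be the mean squared prediction error after $k$ steps. Given the earlier samples, the standardized residual and the predictors satisfy (C1). For small enough $\kappa$, Corollary 1 therefore gives

$$
\mathrm{PE}_k\le(1+9/n)\,\mathrm{PE}_{k-1}-E\big(\hat\beta^{(k)\top}\Sigma\hat\beta^{(k)}\big).
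$$

This is an out-of-sample counterpart of the decrease in the residual sum of squares in Theorem 2 of Lan et al. (2018).

### 2.4. The critical exponent

For $0<\gamma<\infty$, let $\hat\beta_\gamma$ be UMA with weights proportional to $\exp(-\gamma\,\mathrm{BIC}_M/2)$. Thus $\hat\beta_1=\hat\beta_U$. Let $\hat\beta_\infty$ select the model with the smallest score, with the null model allowed. Giraud (2008, Section 3.2) noted that exponents above the Bayesian value behave poorly on pure noise in an orthonormal model with a particular prior. We find the exact transition when many predictors carry the same signal.

**Example 1.** Let $X_{ij}=\rho Y_i+(1-\rho^2)^{1/2}U_{ij}$, where $0<\rho<1$ and the $Y_i$ and $U_{ij}$ are independent standard normal variables.

**Theorem 3.** *In Example 1, suppose that* $p\ge n$ *and* $\lambda=(2\log p/n)^{1/2}\to0$.

(i) *If* $\rho\to0$ *and* $\rho/\lambda\to\infty$, *then for each fixed* $0<\gamma\le\infty$,

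$$
\Delta(\hat\beta_\gamma)=\{1-\gamma^{-1}+o(1)\}\rho\lambda .
$$

(ii) *If* $\rho=\lambda/2$, *then* $\mathrm{OR}(\hat\beta_\infty)=-\{3/2+o(1)\}\log p/n$, *whereas* $\mathrm{OR}(\hat\beta_U)\ge-\{2+o(1)\}/n$.

The leading term in (i) changes sign exactly at the BIC weights. Since $\rho$ may vanish arbitrarily slowly, the worst-case defect is at least of order $\lambda$ for every $\gamma>1$. For $\gamma<1$, the forecasts are too cautious. Part (ii) shows that the penalty and the null model do not explain Corollary 1, because the selection rule has both.

### 2.5. The range of dimensions

Theorem 2 requires $\log p$ to be small compared with $n$, as is usual in high dimensions, while Theorem 1 places no restriction on $p$. For general designs the boundary lies between these two.

**Example 2.** Let $X_{ij}=q^{1/2}U_{i0}+(1-q)^{1/2}U_{ij}$, where the $Y_i$ and $U_{ij}$, $0\le j\le p$, are independent standard normal variables. The predictors are equicorrelated, and $\beta_0=0$.

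**Theorem 4.** (i) *If* (C1) *holds,* $n$ *exceeds an absolute constant, and* $\log p\le n^2$, *then*

$$
\Delta(\hat\beta_U)\le C\Big(\frac1n+\frac{\log p}{n^2}\Big)^{1/2}.
$$

(ii) *If* $\log p\ge\alpha n^2$ *for a fixed* $0<\alpha\le1$, *then Example 2 with* $q=\alpha/4$ *has* $\liminf_n\Delta(\hat\beta_U)\ge\alpha/8$.

*Consequently, the supremum of* $\Delta(\hat\beta_U)$ *over* (C1) *tends to zero if and only if* $\log p=o(n^2)$.

There is no conflict with minimax lower bounds of order $\log p/n$. Those bounds limit how much signal any method can find. Theorems 2 and 4 limit how far a BIC average overstates the signal that it finds.

## 3. Concluding Remarks

For Gaussian data, BIC averaging removes the winner's curse at every true parameter, and no sharper power of the weights does so. The result is one-sided, and it is a statement about expectations. Informally, UMA overshoots like a selection rule when one noisy score dominates, and it undershoots when several scores are nearly tied. At the BIC exponent the second effect pays for the first.

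We have not proved a corresponding bound for several SMA steps on the same sample. The defect of the accumulated fit can be positive even at the population level: fitting $X_1^*$ and then $X_2^*$ gives $\Delta=\sigma_{12}\rho_1(\rho_2-\sigma_{12}\rho_1)$. It remains open whether $\mathrm{OR}\ge-C_k/n$ holds after $k$ such steps, with $C_k$ free of $p$. Non-Gaussian data also require new arguments.

## Supplementary Materials

### S1. Proof of Theorem 1

Let $S_j=\|\mathbb X_j\|^2$, and let $u=\mathbb X_j^\top\mathbb Y/(\|\mathbb X_j\|\|\mathbb Y\|)$. Condition on $\mathbb Y$, $S_j$, and the other columns. Then $u$ has density proportional to $(1-u^2)^{(n-3)/2}$, and

$$
w_j=\frac{(1-u^2)^{-n/2}}{(1-u^2)^{-n/2}+A}
$$

for a constant $A\ge0$. Hence $(1-u^2)w_j'=nuw_j(1-w_j)$, and

$$
\frac{d}{du}\big\{uw_j(1-u^2)^{(n-1)/2}\big\}=(w_j-nu^2w_j^2)(1-u^2)^{(n-3)/2}.
$$

Integrating over $(-1,1)$ gives $nE(u^2w_j^2)=E(w_j)$.

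The square of the $j$-th coordinate of $\hat\beta$ is $w_j^2u^2\|\mathbb Y\|^2/S_j$. The pair $(u,w_j)$ depends only on the directions of $\mathbb Y$ and the columns, which are independent of their lengths. Since $E(\|\mathbb Y\|^2/S_j)=n/(n-2)$, this square has mean $E(w_j)/(n-2)$. Summing over $j$ completes the proof. ∎

### S2. Two identities

From now on, $n$ exceeds an absolute constant and $d+1\le n/2$.

**Notation.** Let $y,x_1,\dots,x_p$ be the columns of the symmetric square root of the covariance matrix in (C1). They are linearly independent unit vectors. We have $\mathbb Y=Dy$ and $\mathbb X_j=Dx_j$, where $D$ is an $n\times(p+1)$ standard normal matrix.

For a model $M$, let $B$ have columns $x_j$, $j\in M$, and let $P$ be the projection on their span. Suppressing the subscript $M$, put

$$
k=|M|,\qquad T=B(B^\top D^\top DB)^{-1}B^\top,\qquad \tau=\mathrm{tr}\,T,\qquad b=TD^\top\mathbb Y,
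$$

$$
a=y-b,\qquad r=Da,\qquad c=a^\top b,\qquad Q=\|Db\|^2-n\|b\|^2,
$$

with $T=0$ for the null model. Then $R=\|r\|^2$ and $\|Py\|^2=\rho_M^2$. With $\hat b=\sum_Mw_Mb_M$, we have $\Delta=E\{\hat b^\top(\hat b-y)\}$. We repeatedly use

$$
TD^\top r=0,\quad r^\top Db=0,\quad \mathbb Y^\top r=R,\quad TD^\top DT=T,\quad TD^\top Db=b,\quad \mathrm{tr}(DTD^\top)=k.
$$

**Singular values.** Let $\Lambda$ be the smallest number such that

$$
\Lambda^{-1}\|v\|^2\le\|Dv\|^2/n\le\Lambda\|v\|^2
$$

for every $M\in\mathcal F$ and every $v$ in the span of $y$ and $\{x_j:j\in M\}$. We use two facts about an $n\times m$ standard normal matrix, $2\le m\le n$.

- All its singular values are within $\sqrt m+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek (2001, Theorem II.13)).
- Its smallest singular value is at most $s$ with probability at most $\{es\sqrt n/(n-m+1)\}^{n-m+1}$ (Halko, Martinsson and Tropp (2011, Proposition A.3)).

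For $m\le n/2$, the second fact bounds the probability that the smallest singular value is at most $s\sqrt n$ by $(2es)^{n/2}$. Union bounds now show that $\Lambda$ has finite moments of all orders below $n/4$, whatever $N$ is. If $N\le e^n$, each moment of fixed order is uniformly bounded for large $n$. If $\kappa\le c_0$, then taking $s^2=2\log N+16\log n$ in the first fact gives

$$
\Pr(\Lambda>1+C\kappa)\le2n^{-8}. \tag{S.1}
$$

**Derivatives.** Let $\partial_{il}=\partial/\partial D_{il}$ and $\partial_{iv}=\sum_lv_l\partial_{il}$. The direction $v$ is always held fixed during differentiation. For an $\mathbb R^n$-valued function $z$, put $\mathrm{div}_vz=\sum_i\partial_{iv}z_i$. For an $n\times(p+1)$ matrix function $F$, put $\mathrm{div}F=\sum_{i,l}\partial_{il}F_{il}$. With the trace inner product, Gaussian integration by parts reads

$$
E\{\mathrm{div}F-\langle D,F\rangle\}=0. \tag{S.2}
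$$

This is valid for all the functions $F$ below. Each is smooth in any one row of $D$, for almost every value of the other rows. Also, $\|T\|\le\Lambda/n$ and $R\ge n(1-\rho_M^2)/\Lambda$. Thus $F$ and its first derivatives are bounded by a polynomial in $\|D\|$ and $\Lambda$ whose degree is an absolute constant.

If $D$ moves in a direction $A$, differentiating the normal equations gives

$$
\dot b=T(A^\top r+D^\top Aa),\quad \dot R=2r^\top Aa,\quad \dot T=-T(A^\top D+D^\top A)T,\quad \dot c=(a-b)^\top\dot b. \tag{S.3}
$$

In particular, with $e_i$ a coordinate vector,

$$
\partial_{iv}b=r_iTv+(a^\top v)TD^\top e_i,\qquad \sum_l\partial_{il}b_l=(\tau r+DTa)_i .
$$

It follows that

$$
\begin{aligned}
&\mathrm{div}(zb^\top)=\mathrm{div}_bz+z^\top(\tau r+DTa),\\
&\mathrm{div}_v\mathbb Y=ny^\top v,\qquad \mathrm{div}_vr=(n-k)a^\top v,\\
&\mathrm{div}(DT)=(n-k-1)\tau,\qquad \mathrm{div}_v(DTa)=(n-k-1)v^\top Ta-\tau a^\top v .
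\end{aligned}\tag{S.4}
$$

**Lemma 1.** *For* $0<\gamma<\infty$ *and weights* $w_M\propto\pi_MR_M^{-\gamma n/2}$,

$$
\gamma n\Delta=E\sum_Mw_M\{R\tau+(n+1-\gamma n)c-Q\}.
$$

*Proof.* For every model, $\nabla\log R=2ra^\top/R$, and hence $\mathbb Y^\top\nabla\log R=2a^\top$. Therefore $\mathbb Y^\top\nabla\log w_M=\gamma n(b-\hat b)^\top$.

Apply (S.2) to $F=w_M\mathbb Yb^\top$. We have $\langle D,F\rangle=w_M\|Db\|^2$ and, by (S.4),

$$
\mathrm{div}F=w_M\{ny^\top b+R\tau+c+\gamma n(b-\hat b)^\top b\}.
$$

Substitute $y^\top b=\|b\|^2+c$ and $(b-\hat b)^\top b=-c-(\hat b-y)^\top b$, and sum over $M$. ∎

For the next lemma take $\gamma=1$, and define

$$
K_M=\frac{n(k+2)}{R}aa^\top+nT,\qquad \bar K=\sum_Mw_MK_M,\qquad G=-\nabla\log Z,
$$

$$
J=R(\tau^2+\mathrm{tr}\,T^2)+2a^\top Ta-2(k+1)(c+c\tau+a^\top Tb).
$$

**Lemma 2.** *For every* $M\in\mathcal F$,

$$
E(w_MQ)=E\big[w_M\{2\|Gb\|^2-b^\top(K_M+\bar K)b-J\}\big].
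$$

*Proof.* Let $f=\pi_MR^{-n/2}$, so that $\partial_{iv}f=-nf(a^\top v)r_i/R$. By (S.3) and (S.4),

$$
\sum_i\partial_{iv}^2f=-nf\Big[\{-n+(n-k)-2\}\frac{(a^\top v)^2}{R}-v^\top Tv\Big]=f\,v^\top K_Mv .
$$

The terms of order $n^2$ cancel here because the exponent is $n/2$. Summing over models gives $\sum_i\partial_{iv}^2Z=Zv^\top\bar Kv$, and so

$$
\sum_i\partial_{iv}^2(1/Z)=\big(2\|Gv\|^2-v^\top\bar Kv\big)/Z. \tag{S.5}
$$

Define the matrix $V$ by $fV_{im}=\sum_l(\partial_{il}-D_{il})(fb_mb_l)$. The formulas for the derivatives of $b$ give

$$
V=(\tau-nc/R)rb^\top+rb^\top T+cDT+DTab^\top-Dbb^\top .
$$

For a matrix function $A$, put

$$
\delta A=f^{-1}\{\mathrm{div}(fA)-\langle D,fA\rangle\}=\mathrm{div}A-\langle D,A\rangle-nr^\top Aa/R .
$$

Apply (S.2) first to $F=f\,\nabla(1/Z)\,bb^\top$, using (S.5), and then to $F=fV/Z$. We obtain

$$
E\big[w_M\{2\|Gb\|^2-b^\top\bar Kb+\langle G,V\rangle\}\big]=0,\qquad
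E\big[w_M\{\langle G,V\rangle+\delta V\}\big]=0 .
$$

It remains to show that $\delta V=Q+b^\top K_Mb+J$.

For a scalar function $g$, we have $\delta(gA)=g\,\delta A+\dot g$, where $\dot g$ is the derivative in the direction $A$. By (S.3), the direction $rv^\top$ gives $\dot b=RTv$, $\dot R=2Ra^\top v$, and $\dot T=0$. The direction $DT$ gives $\dot b=Ta$. Also, $\delta(rb^\top)=R\tau-kc$ by (S.4). The five terms of $V$ therefore contribute

$$
\begin{aligned}
\delta\{(\tau-nc/R)rb^\top\}&=R\tau^2-(n+k)c\tau-na^\top Tb+b^\top K_Mb,\\
\delta(rb^\top T)&=R\,\mathrm{tr}\,T^2-ka^\top Tb,\\
\delta(cDT)&=(n-k-1)c\tau-kc+a^\top Ta-a^\top Tb,\\
\delta(DTab^\top)&=(n-k-1)a^\top Tb-c\tau+a^\top Ta-c,\\
\delta(-Dbb^\top)&=Q-(k+1)c .
\end{aligned}
$$

Their sum is $Q+b^\top K_Mb+J$. ∎

### S3. Proof of Theorem 2

Lemmas 1 and 2 give the exact identity

$$
n\Delta=E\sum_Mw_M\big(\Theta_M-2\|Gb_M\|^2\big),\qquad
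\Theta_M=R\tau+b^\top(K_M+\bar K)b+c+J .
$$

We discard the square and bound $\Theta_M$, which is zero for the null model.

Since $R\le\|\mathbb Y\|^2\le n\Lambda$, we always have $\|a\|\le\Lambda$ and $\|b\|\le2\Lambda$. In the semidefinite order, $nT\le\Lambda P$ and

$$
K_M\le\Lambda\{(k+2)aa^\top/\|a\|^2+P\}. \tag{S.6}
$$

Thus $|\Theta_M|\le Cn\Lambda^3$. By (S.1) and the Cauchy–Schwarz inequality, the event $\Lambda>1+C\kappa$ contributes at most $Cn^{-3}$ to $n\Delta$.

Now suppose that $\Lambda\le1+C\kappa$. For $v$ in the range of $P$, we have $(Da)^\top Dv=0$, so polarization gives $|a^\top v|\le C\kappa\|a\|\|v\|$. Hence

$$
\|Pa\|\le C\kappa\|a\|,\qquad |c|\le C\kappa\|a\|\|b\|,\qquad \|b\|=\|Py-Pa\|\le\rho_*+C\kappa .
$$

Let $k\ge1$. Since $\|a\|^2=1-\|b\|^2-2c$,

$$
R\tau\le\Lambda^2k\|a\|^2\le k-\|b\|^2+C\kappa k .
$$

By (S.6), $b^\top K_Mb\le\|b\|^2+C\kappa k$. Since $k/n\le\kappa^2$, we also have $|c|+|J|\le C\kappa k$.

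The sum of the projections $aa^\top/\|a\|^2$ and $P$ has norm at most $1+\|Pa\|/\|a\|$. So (S.6) gives $\|K_M\|\le(1+C\kappa)(k+2)$ for every model, including the null model. Therefore $b^\top\bar Kb\le(\bar d+2)(\rho_*^2+C\kappa)$, and

$$
\Theta_M\le(1+C\kappa)k+(\bar d+2)(\rho_*^2+C\kappa).
$$

The total weight $W$ of the nonnull models is at most $\min(1,\bar d)$, so $W(\bar d+2)\le3\bar d$. Thus $\sum_Mw_M\Theta_M\le(1+3\rho_*^2+C\kappa)\bar d$, and (2.3) follows. ∎

### S4. Proof of Theorem 3

For the model $\{j\}$, write $b_j=\mathbb X_j^\top\mathbb Y/S_j$ for the scalar slope, $R_j$ for the residual sum of squares, and $\hat\rho_j$ for the sample correlation. Lemma 1 becomes

$$
\gamma n\Delta(\hat\beta_\gamma)=E\sum_{j=1}^pw_j\Big\{\frac{R_j}{S_j}+(\gamma n-n-1)b_j(b_j-\rho_j)+b_j^2(n-S_j)\Big\}. \tag{S.7}
$$

In Example 1, the variables $\xi_j=\sum_iU_{ij}Y_i/(\sqrt n\|\mathbb Y\|)$ are independent $N(0,1/n)$. Thus $\max_j\xi_j/\lambda\to_p1$ and $\min_j\xi_j/\lambda\to_p-1$.

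We have $S_j\sim\chi_n^2$, $S_j^{1/2}(b_j-\rho)\sim N(0,1-\rho^2)$, and $n/S_j\le\Lambda$. By normal and chi-square tail bounds, the variables

$$
\lambda^{-1}\max_j|S_j/n-1|,\qquad \lambda^{-1}\max_j|b_j-\rho|,\qquad \max_jR_j/S_j \tag{S.8}
$$

have bounded moments of every fixed order for large $n$. Also, $\|\mathbb Y\|^2/n=1+O_p(\lambda)$. In both parts of the theorem $\rho\to0$, so, uniformly in $j$,

$$
b_j=\rho+\xi_j+o_p(\lambda),\qquad \hat\rho_j=\rho+\xi_j+o_p(\lambda). \tag{S.9}
$$

(i) Let $j_*$ maximize $\hat\rho_j^2$. For finite $\gamma$,

$$
w_j\le\exp\{-\gamma n(\hat\rho_{j_*}^2-\hat\rho_j^2)/2\}.
$$

Fix $\epsilon>0$. With probability tending to one, the indices with $\xi_j\le(1-\epsilon)\lambda$ have total weight at most $p\exp(-\gamma n\epsilon\rho\lambda/4)$, and $w_0\le(\sqrt np)^\gamma\exp(-\gamma n\rho^2/2)$. Both bounds vanish, because $n\lambda^2=2\log p$, $p\ge n$, and $\rho/\lambda\to\infty$.

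By (S.9) and the uniform integrability provided by (S.8),

$$
E\sum_jw_jb_j(b_j-\rho)=\{1+o(1)\}\rho\lambda .
$$

The first and third terms in (S.7) contribute $O(1)$ and $O(n\rho^2\lambda)$, both of which are $o(n\rho\lambda)$. This proves (i) for finite $\gamma$. For $\gamma=\infty$, the index $j_*$ is selected with probability tending to one. The last display then holds again, and its left side is $\Delta(\hat\beta_\infty)$.

(ii) By (S.9), both $\hat\rho_{j_*}$ and $b_{j_*}$ equal $\{3/2+o_p(1)\}\lambda$. Hence $n\hat\rho_{j_*}^2=\{9/2+o_p(1)\}\log p$. The penalty is $\log n+2\log p\le3\log p$, so $j_*$ is selected with probability tending to one. Its out-of-sample $R^2$ is

$$
2\rho b_{j_*}-b_{j_*}^2=-\{3/4+o_p(1)\}\lambda^2,
$$

and (S.8) permits taking expectations. The claim for $\hat\beta_U$ follows from Corollary 1. ∎

### S5. Proof of Theorem 4(i)

Put $\Xi_j=(n/S_j-1)_+$ for $j\ge1$, and $\Xi_0=0$. In (S.7) with $\gamma=1$, use $R_j\le\|\mathbb Y\|^2$, $b_j^2S_j\le\|\mathbb Y\|^2$, and $b_j(\rho_j-b_j)\le1/4$. This gives

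$$
n\Delta(\hat\beta_U)\le\frac54+2E\Big(\|\mathbb Y\|^2\sum_jw_j\Xi_j\Big)\le\frac54+2(n+1)\Big(E\sum_jw_j\Xi_j^2\Big)^{1/2}. \tag{S.10}
$$

We must show that the weights do not favor short columns. To do so, we compare them with weights built from exactly superharmonic functions. Let

$$
h_0=\|\mathbb Y\|^{-(n-2)},\qquad h_j=\int_{\mathbb R}\|\mathbb Y-s\mathbb X_j\|^{-(n-2)}ds\ \propto\ S_j^{-1/2}R_j^{-(n-3)/2}.
$$

For positive constants $\pi_j'$, put $H=\sum_{j=0}^p\pi_j'h_j$ and $v_j=\pi_j'h_j/H$.

**Lemma 3.** *For* $j\ge1$ *and any nonincreasing* $\phi\ge0$,

$$
E\{v_j\phi(S_j)\}\le E(v_j)\,E\phi(\chi_{n-2}^2).
$$

*Proof.* Write $z=\mathbb X_j$, $\mathbb Y=\rho_jz+\varepsilon$, and $\mathbb X_k=\sigma_{jk}z+\varepsilon_k$. Condition on $\varepsilon$ and all the $\varepsilon_k$, which are independent of $z$.

Form $H_\eta$ by adding $\eta>0$ to each squared norm in $H$ and restricting the integrals to $|s|\le1/\eta$. The function $(\|\cdot\|^2+\eta)^{-(n-2)/2}$ is smooth and superharmonic on $\mathbb R^n$. Each $\mathbb Y-s\mathbb X_k$ is a scalar multiple of $z$ plus a constant vector. So $H_\eta$ is smooth, positive, and superharmonic in $z$. Hence $1/H_\eta$ is subharmonic, and it decreases to $1/H$ as $\eta\downarrow0$.

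Let $u(t,\vartheta)$ be the average of $1/H_\eta$ over the vectors $z$ of length $t$ that make angle $\vartheta$ with $\varepsilon$. Averaging over rotations preserves subharmonicity, so

$$
u_{tt}+\frac{n-1}{t}u_t+\frac{u_{\vartheta\vartheta}+(n-2)u_\vartheta\cot\vartheta}{t^2}\ge0 .
$$

Put $m(t)=\int_0^\pi u\sin\vartheta\,d\vartheta$. Integration by parts gives

$$
\int_0^\pi\{u_{\vartheta\vartheta}\sin\vartheta+(n-2)u_\vartheta\cos\vartheta\}\,d\vartheta=(n-3)\{m(t)-u(t,0)-u(t,\pi)\}\le(n-3)m(t).
$$

Therefore $m''+(n-1)m'/t+(n-3)m/t^2\ge0$, which says that $t^{n-3}(tm)'$ is nondecreasing. This function tends to zero at the origin, so $tm(t)$ is nondecreasing. By dominated convergence, the same holds for $tm_0(t)$, where $m_0$ is the limit of $m$ as $\eta\downarrow0$.

Now $R_j=\|\varepsilon\|^2\sin^2\vartheta$, so $h_j\propto t^{-1}(\sin\vartheta)^{-(n-3)}$. The angle has density proportional to $\sin^{n-2}\vartheta$. Thus the conditional mean of $v_j$ given $\|z\|=t$ is proportional to $t^{-2}\{tm_0(t)\}$. Removing the conditioning on the residuals, we find that $E(v_j\mid S_j=s)=\psi(s)/s$ with $\psi$ nondecreasing.

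The $\chi_n^2$ density divided by $s$ equals the $\chi_{n-2}^2$ density divided by $n-2$. The lemma follows because the nondecreasing $\psi$ and the nonincreasing $\phi$ have nonpositive covariance under $\chi_{n-2}^2$. ∎

Choose the constants $\pi_j'$ so that $w_j\propto v_j\theta_j$, where

$$
\theta_0=n/\|\mathbb Y\|^2,\qquad \theta_j=(S_j/n)^{1/2}\big[R_j/\{n(1-\rho_j^2)\}\big]^{-3/2}.
$$

Let $L$ be the maximum of the variables $\|\mathbb Y\|^2/n$, $S_j/n$, $R_j/\{n(1-\rho_j^2)\}$, and their reciprocals. Then $w_j\le L^4v_j$. Each of the listed variables is distributed as $\chi_n^2/n$ or $\chi_{n-1}^2/n$. By the gamma formula for moments, its moments of orders $\pm n/4$ are at most $C^n$. Hence $EL^{n/4}\le6pC^n$, and $EL^8\le Cp^{32/n}$.

Let $g(x)=\log(1+x)-x/(1+x)$ and $\phi(s)=\exp[\,n\,g\{(n/s-1)_+\}/4\,]$. If $S\sim\chi_n^2$ and $\Xi=(n/S-1)_+$, Chernoff's bound gives $\Pr\{g(\Xi)>x\}\le e^{-nx/2}$. The density of $\chi_{n-2}^2$ relative to $\chi_n^2$ is $(n-2)/S\le1+\Xi\le e^{1+g(\Xi)}$. So $E\phi(\chi_{n-2}^2)\le C$.

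Lemma 3 and the Cauchy–Schwarz inequality now give

$$
E\sum_{j=0}^pw_je^{ng(\Xi_j)/8}\le(EL^8)^{1/2}\Big(E\sum_{j=0}^pv_je^{ng(\Xi_j)/4}\Big)^{1/2}\le Cp^{16/n}.
$$

By Jensen's inequality and $\log p\le n^2$,

$$
E\sum_{j=0}^pw_je^{2g(\Xi_j)}\le(Cp^{16/n})^{16/n}\le1+C\Big(\frac1n+\frac{\log p}{n^2}\Big).
$$

Finally, $x^2\le C\{e^{2g(x)}-1\}$ for $x\ge0$, since $\{e^{2g(x)}-1\}/x^2$ is positive and has positive limits at zero and infinity. Substituting into (S.10) completes the proof. ∎

### S6. Proof of Theorem 4(ii)

Let $z_j=\mathbb X_j/(1-q)^{1/2}$ and $s_j=(1-\hat\rho_j^2)^{1/2}$. The weights $w_0,w_1,\dots,w_p$ are proportional to $\sqrt np,\ s_1^{-n},\dots,s_p^{-n}$. Define

$$
\mathcal A=\{j:s_j\le1/n,\ \|z_j\|^2\le(1+q/2)n\},\qquad \mathcal B=\{j:s_j\le1/n\}\setminus\mathcal A .
$$

Since $\rho_j=0$, (S.7) gives

$$
\Delta(\hat\beta_U)\ge E\Big[\frac{\|\mathbb Y\|^2}{n}\sum_jw_j(1-s_j^2)\Big(\frac{n-1}{S_j}-1\Big)\Big].
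$$

Each summand is at least $-w_j$, and $S_j\le(1-q/2)n$ on $\mathcal A$. It therefore suffices to prove that $\sum_{j\in\mathcal A}w_j\to_p1$, for then $\liminf_n\Delta\ge q/2=\alpha/8$.

For a standard normal vector $z$, the sine $s$ of its angle with a fixed vector is independent of $\|z\|$, and $s^2\sim\mathrm{Beta}\{(n-1)/2,1/2\}$. Rescaling the beta integral gives

$$
x^{n-1}/n\le\Pr(s\le x)\le x^{n-1},\qquad 0\le x\le1. \tag{S.11}
$$

Let $\nu=\{q/(1-q)\}^{1/2}(U_{10},\dots,U_{n0})^\top$. With probability tending to one, $\|\nu\|^2\le\alpha n/2$ and $|\nu^\top\mathbb Y|/\|\mathbb Y\|\le\log n-1$. Condition on such $\nu$ and $\mathbb Y$. The $z_j$ are then independent, with density $\exp(\nu^\top z-\|\nu\|^2/2)$ relative to the standard normal law. On $\{s\le1/n\}$ we have $|\nu^\top z|\le\|z\|\log n$.

Put $\omega=p\exp(-\|\nu\|^2/2)$. By (S.11) and chi-square tail bounds, there is a $c_1>0$, depending on $q$, such that for large $n$

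$$
\begin{aligned}
E\,\#\{j\in\mathcal A:s_j\le x\}&\ge\omega e^{-n^{2/3}}x^{n-1}&&(0<x\le1/n),\\
E\,\#\{j\in\mathcal B:s_j\le x\}&\le\omega e^{-c_1n}x^{n-1}&&(x>0).
\end{aligned}
$$

*The set* $\mathcal A$. Take $x^{n-1}=ne^{n^{2/3}}/\omega$. This $x$ is below $1/n$ for large $n$, since $\log\omega\ge\alpha n^2-n$. The first count is then binomial with mean at least $n$. With probability tending to one it is positive, and so

$$
\sum_{j\in\mathcal A}s_j^{-n}\ge\omega^{n/(n-1)}e^{-o(n)}. \tag{S.12}
$$

*The set* $\mathcal B$. Let $\omega'=\omega e^{-c_1n}$ and $x_0^{n-1}=1/(n\omega')$. With probability at least $1-1/n$, no $j\in\mathcal B$ has $s_j\le x_0$. Moreover,

$$
E\sum_{j\in\mathcal B,\ s_j>x_0}s_j^{-n}\le\int_{x_0}^\infty nx^{-n-1}\omega'x^{n-1}dx=\frac{n\omega'}{x_0}\le2n(\omega')^{n/(n-1)} .
$$

By Markov's inequality, the contribution of $\mathcal B$ is negligible compared with (S.12).

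*The remaining models.* Unconditionally, each $s_j$ satisfies (S.11), because $\mathbb Y$ is spherical and independent of $z_j$. The same integral, with $(p,1/n)$ in place of $(\omega',x_0)$, gives $E\sum_{s_j>1/n}s_j^{-n}\le n^2p$. The null model adds $\sqrt np$. Both are negligible compared with (S.12), since

$$
\omega^{n/(n-1)}\ge p\exp\Big(\frac{\log p}{n}-\|\nu\|^2\Big)\ge pe^{\alpha n/2}.
$$

This proves (ii).

For the final assertion of Theorem 4, the supremum is nonnegative by Theorem 1. It tends to zero by (i) when $\log p=o(n^2)$. Otherwise, (ii) applies along a subsequence. ∎
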